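# The worst-case residual in Krylov subspace evaluation of the φ matrix function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the residual of the Krylov subspace approximation to $t\varphi(-tA)g$ can be after $k$ steps in exact arithmetic. For symmetric matrices with spectrum in $[0,2c]$, we determine the worst case within a factor less than 2 for all $k$ and $t$, and asymptotically exactly as $\min\{k,k^2/(ct)\}\to\infty$. If also $k=o(ct)$, the Bessel series bound of Botchev, Knizhnerman and Tyrtyshnikov exceeds the worst case by a factor asymptotic to $4ct/k$. For a fixed relative tolerance and $ct\to\infty$, the unrestarted Lanczos method stops in the worst case after $(1+o(1))\sqrt{\tfrac12ct\log(ct)}$ steps, half as many as that series predicts. For matrices restricted only by an ellipse with foci $0$ and $2c$ containing the numerical range, we determine the worst case within a factor 4.4 whenever it is at most $\|g\|$. The main tool, a lower bound for Arnoldi polynomials, also gives the exact worst-case residual 2-norm of the conjugate gradient method.

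**Key words.** phi matrix function, Krylov subspace methods, residual, Faber polynomials, lower bounds, restarting

**AMS subject classifications.** 65F60, 65F10, 30E10

## 1. Introduction

Exponential time integration requires repeated solution of initial-value problems
$$y'(t)=-Ay(t)+g,\qquad y(0)=0,$$
with large $A\in\mathbb R^{n\times n}$. The solution is $y(t)=t\varphi(-tA)g$, where $\varphi(z)=(e^z-1)/z$. A nonzero initial value $v$ is handled by replacing $g$ with $g-Av$.

Botchev, Knizhnerman and Tyrtyshnikov [5] stop and restart the Krylov subspace approximation $y_k(t)$ according to its residual $r_k(t)=-Ay_k(t)+g-y_k'(t)$. For symmetric $A$ with spectrum in $[0,2c]$ and $k\ge2$ they prove
$$\frac{\|r_k(t)\|}{\|g\|}\le B_k(\tau):=4e^{-\tau}\sum_{\nu\ge k}(\nu-k+2)(\nu-k+1)I_\nu(\tau),\qquad \tau=ct,\tag{1.1}$$
where $I_\nu$ are the modified Bessel functions. They extend (1.1) to elliptic numerical ranges and use it to predict the restart interval. Plots for a Chebyshev tridiagonal matrix at $\tau=1$ and $\tau=20$ lead them to call it sharp [5, §4.2].

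In this paper we find how far (1.1) can be improved. Let $R_k(\tau)$ be the supremum of its left-hand side over all such $A$, of any size, and all $g\ne0$. We give an elementary expression $G_k(\tau)$ with
$$G_k(\tau)/\sqrt{12}\le R_k(\tau)\le G_k(\tau)/\sqrt\pi\qquad(k\ge1,\ \tau>0),$$
and we prove that
$$R_k(\tau)\sim2e^{-\tau}\sum_{\nu\ge k}(\nu-k+1)I_\nu(\tau)\qquad\text{as }\min\{k,k^2/\tau\}\to\infty.\tag{1.2}$$
Thus, in this limit, the factor $2(\nu-k+2)$ can be deleted from (1.1), and nothing more can be gained. In the stiff range $\sqrt\tau\ll k\ll\tau$, the bound (1.1) lies above the worst case and the example of [5] lies below it, each by a factor of order $\tau/k$.

Error bounds based on Chebyshev and Faber series go back to [8, 16]; see also [3]. Similar residual bounds for the exponential are given in [4, 18]. The a posteriori error bounds of [15] are asymptotically correct as $t\to0$ and are developed further in [14]. Worst-case examples are known for the conjugate gradient error in the energy norm [12] and for Krylov approximation errors of matrix functions [1, 6]. These results do not determine $R_k$.

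Our upper bounds integrate estimates for shifted linear systems along a contour, as in [13]. The estimate we integrate comes from the positivity that underlies Beckermann's inequality $\|\Phi_j(A)\|\le2$ for Faber polynomials [2]. Our lower bounds combine a matrix of Bernstein–Szegő type [20] with exponential tilting, the classical device behind saddle point approximations [7].

Section 2 collects representations of the residual. The upper bounds and matching examples are in Section 3. Section 4 treats stopping and restarting, and Section 5 concludes.

## 2. The residual and the Arnoldi polynomials

### 2.1. A contour integral for the residual

We use the 2-norm and assume exact arithmetic. The Arnoldi process started with $v_1=g/\beta$, $\beta=\|g\|$, gives
$$AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T,\qquad y_k(t)=\beta V_k\,t\varphi(-tH_k)e_1.$$
The residual is zero after a breakdown, so we assume that all $h_{j+1,j}$ are positive. Then $v_{k+1}=p_k(A)v_1$, where
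$$p_k(\lambda)=\frac{\det(\lambda I-H_k)}{h_{2,1}\cdots h_{k+1,k}},\qquad \frac1{p_k(\lambda)}=h_{k+1,k}\,e_k^T(\lambda I-H_k)^{-1}e_1.$$
We set $p_0=1$. By [5, §2.1] and Cauchy's formula,
$$r_k(t)=-\beta h_{k+1,k}\bigl(e_k^T\,t\varphi(-tH_k)e_1\bigr)v_{k+1}
=\frac{\beta}{2\pi i}\oint_\Gamma\frac{e^{-t\lambda}\,d\lambda}{\lambda\,p_k(\lambda)}\;v_{k+1}.\tag{2.1}$$
Here $\Gamma$ encloses $0$ and the eigenvalues $\theta_1,\dots,\theta_k$ of $H_k$, and we have used $\oint_\Gamma d\lambda/(\lambda p_k(\lambda))=0$.

### 2.2. Time dependence for symmetric matrices

Let $A$ be symmetric positive semidefinite. Strict interlacing gives $\theta_i>0$. Put $P_k(s)=(-1)^kp_k(-s)$, a positive multiple of $\prod_i(s+\theta_i)$. The next lemma is a probabilistic form of the known positivity of the Lanczos defect [15, Proposition 6].

**Lemma 2.1.** *The function $\|r_k(t)\|$ is nondecreasing in $t$, and $P_k(0)\|r_k(t)\|$ is nonincreasing in $k$. For every $x>0$,*
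$$\frac{\|r_k(t)\|}\beta=\frac{e^{xt}f(t)}{xP_k(x)}\le\frac{e^{xt}}{P_k(x)},\tag{2.2}$$
*where $f$ is the density of a sum of independent exponential random variables with rates $x,\ x+\theta_1,\dots,x+\theta_k$.*

*Proof.* Up to a constant sign, the coefficient of $\beta v_{k+1}$ in (2.1) has Laplace transform $1/(sP_k(s))$. Hence $P_k(0)\|r_k(t)\|/\beta$ is the distribution function of a sum of independent exponential variables with rates $\theta_1,\dots,\theta_k$. In particular, it is nondecreasing in $t$. Passing from $k$ to $k+1$ lowers these rates, by interlacing, and adds a summand, so the distribution function decreases.

Shifting $s$ by $x$ in the transform gives the equality in (2.2). The inequality follows from
$$\frac\beta{xP_k(x)}\ge\int_t^\infty e^{-xs}\|r_k(s)\|\,ds\ge\frac{e^{-xt}}x\|r_k(t)\|.\qquad\square$$

## 3. Two-sided estimates on the residual

### 3.1. An estimate for any convex set

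Let $\Omega$ be a compact convex set, not a point, containing the numerical range $W(A)$. Let $\Psi$ map the exterior of the unit disk conformally onto the exterior of $\Omega$, with $\Psi(\infty)=\infty$. For $\lambda=\Psi(1/z)$ put $\gamma(\lambda)=|z|<1$.

We need two classical facts [19, 17]. For $\mu\in\Omega$ and $|z|<1$,
$$\frac{\Psi'(1/z)}{z\,(\Psi(1/z)-\mu)}=1+\sum_{j\ge1}\Phi_j(\mu)z^j,\tag{3.1}$$
where $\Phi_j$ is the Faber polynomial of degree $j$. Moreover, the function (3.1) has positive real part because $\Omega$ is convex.

**Lemma 3.1.** *For $k\ge1$ and $\lambda\notin\Omega$,*
$$\frac1{|p_k(\lambda)|}\le\frac{2\gamma(\lambda)^k}{1-\gamma(\lambda)^2}.\tag{3.2}$$

*Proof.* With $\lambda=\Psi(1/z)$ and $\gamma=|z|$, consider
$$M(z)=z^{-1}\Psi'(1/z)(\lambda I-A)^{-1}=I+\sum_{j\ge1}\Phi_j(A)z^j.$$
If $a=(\lambda I-A)b$ with $\|b\|=1$, then $a^*M(z)a$ is $|\lambda-\mu|^2$ times (3.1) at $\mu=b^*Ab$. So $M(z)$ has positive semidefinite Hermitian part. By the Herglotz theorem,
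$$M(z)=\int_{|\zeta|=1}\frac{1+z\zeta}{1-z\zeta}\,dE(\zeta),\qquad\Phi_j(A)=2\int\zeta^j\,dE(\zeta)\quad(j\ge1),$$
where $E$ is a positive semidefinite matrix measure of total mass $I$.

Let $dE_0=v_{k+1}^*\,dE\,v_{k+1}$, a probability measure, and $dE_1=v_{k+1}^*\,dE\,v_1$. Since $v_{k+1}$ is orthogonal to $v_1,\dots,A^{k-1}v_1$, we have $\int\zeta^j\,dE_1=0$ for $0\le j\le k-1$. Put
$$Y(\zeta)=\frac1{1-z\zeta},\qquad m_0=v_{k+1}^*M(z)v_{k+1},\qquad m_1=v_{k+1}^*M(z)v_1.$$
Then
$$\int Y\,dE_0=\frac{1+m_0}2,\qquad\int|Y|^2\,dE_0=\frac{\operatorname{Re}m_0}{1-\gamma^2},$$
so that $m_0\neq0$. The vanishing moments of $E_1$ give
$$m_1=2z^{k-1}\int\zeta^{k-1}\Bigl(Y-\frac{1+m_0}2\Bigr)dE_1.$$
Let $s=(1+\gamma^2)/(1-\gamma^2)$. The Cauchy–Schwarz inequality for $E$ yields
$$\frac{|m_1|^2}{\gamma^{2k-2}}\le\frac{4\operatorname{Re}m_0}{1-\gamma^2}-|1+m_0|^2
=(s^2-1)|m_0|^2-|1-sm_0|^2\le\frac{4\gamma^2|m_0|^2}{(1-\gamma^2)^2}.$$
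Finally, $(\lambda I-A)^{-1}(p_k(\lambda)I-p_k(A))v_1$ lies in the span of $v_1,\dots,v_k$. Therefore $m_0=p_k(\lambda)m_1$, and (3.2) follows. $\square$

**Proposition 3.2.** *If a piecewise smooth Jordan curve $\Gamma$ encloses $\Omega$ and $0$, then*
$$\|r_k(t)\|\le\frac\beta\pi\oint_\Gamma\frac{\gamma(\lambda)^k}{1-\gamma(\lambda)^2}\,e^{-t\operatorname{Re}\lambda}\,\frac{|d\lambda|}{|\lambda|}.\tag{3.3}$$

*Proof.* Insert (3.2) into (2.1). $\square$

Unlike the Faber series estimate of [5, §4.1], this bound has no factor $h_{k+1,k}$ or $\|A\|$.

The residual is unchanged when $(A,t)$ is replaced by $(A/c,ct)$, so in the proofs below we take $c=1$ and $t=\tau$. Let $E_{c,\rho}$ be the filled ellipse with foci $0$, $2c$ and sum of semiaxes $\rho c$. In particular, $E_{c,1}=[0,2c]$.

For $\Omega=E_{1,\rho}$, choose the contour $\lambda=1-\cosh(\eta+i\alpha)$, $|\alpha|\le\pi$, where $q=e^{-\eta}<1/\rho$. On it $\gamma=\rho q$ and $|d\lambda/\lambda|\le\coth(\eta/2)\,d\alpha$. Hence
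$$\frac{\|r_k(t)\|}\beta\le\frac{2(\rho q)^k}{1-\rho^2q^2}\,\coth\frac\eta2\;e^{-\tau}I_0(\tau\cosh\eta).\tag{3.4}$$

### 3.2. An extremal matrix

For $\eta>0$ write
$$q=e^{-\eta},\qquad x=\cosh\eta-1,\qquad\xi=\tanh\frac\eta2=\frac{1-q}{1+q},\qquad b=\sqrt{\frac{1-q^2}2}.$$
For $k\ge2$, let $J$ be the symmetric tridiagonal matrix of order $k+1$ with
$$\text{diagonal }\ qe_1-\tfrac q2e_2+\tfrac q2e_k-qe_{k+1},\qquad\text{off-diagonal }\ (b,\tfrac12,\dots,\tfrac12,b).$$
For $k=1$, let $J=S(1/\cosh\eta)$, where
$$S(d)=\begin{bmatrix}d&\sqrt{1-d^2}\\ \sqrt{1-d^2}&-d\end{bmatrix}.$$
Our example is
$$A=I-J,\qquad g=e_1.\tag{3.5}$$

**Lemma 3.3.** *The matrix (3.5) has spectrum in $[0,2]$ and attains equality in (3.2) for $\Omega=[0,2]$ at $\lambda=-x$:*
$$P_k(x)=\frac{1-q^2}{2q^k}=e^{(k-1)\eta}\sinh\eta.$$
*For $k\ge2$, moreover, $P_k(0)=\xi$ and $P_j(0)=\sqrt{2\xi}$ for $1\le j<k$.*

*Proof.* Each $S(d)$ is a reflection. For $k=1$ this gives $\|J\|=1$, and
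$$P_1(x)=\frac{\cosh\eta-1/\cosh\eta}{\tanh\eta}=\sinh\eta.$$

Let $k\ge2$. Given $a\in\mathbb R^{k+1}$, form $\hat a$ by dividing all entries except the first and last by $\sqrt2$. Put $a^{(j)}=(\hat a_j,\hat a_{j+1})^T$. With $d_1=d_k=q$ and all other $d_j=0$,
$$a^TJa=\sum_{j=1}^k(a^{(j)})^TS(d_j)\,a^{(j)},\qquad\sum_{j=1}^k\|a^{(j)}\|^2=\|a\|^2.$$
Thus $\|J\|\le1$.

The vector $(P_0(s),\dots,P_k(s))^T$ is the unique solution, with first entry 1, of the first $k$ equations of $Ja=(1+s)a$. For $s=x$ and $s=0$ these equations are satisfied by
$$(1,\ bq^{-1},\dots,bq^{1-k},\ b^2q^{-k})\qquad\text{and}\qquad(1,\ \sqrt{2\xi},\dots,\sqrt{2\xi},\ \xi),$$
respectively. This follows by substitution, using $\cosh\eta-q=b^2/q$, $\ 1-q=b\sqrt{2\xi}$ and $2b=(1+q)\sqrt{2\xi}$. $\square$

*Remark 1.* The number $1/|p_k(\lambda)|$ is the relative residual norm of the full orthogonalization method for $(A-\lambda I)y=g$. So (3.2) is a counterpart, for this method, of the GMRES bound $(2+\gamma)\gamma^k$ of [2].

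In particular, consider the conjugate gradient method for symmetric positive definite matrices with condition number at most $\kappa>1$. Lemmas 3.1 and 3.3 show that, for every $k\ge1$,
$$\max\frac{\|r_k^{\rm CG}\|}{\|r_0^{\rm CG}\|}=\frac{\kappa-1}{2\sqrt\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k-1}.$$
The maximum is attained by $(\cosh\eta)I-J$ with $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The case $k=1$ is the Kantorovich inequality. We do not know a reference for $k\ge2$.

### 3.3. Symmetric matrices

From now on, $\eta=\eta(k,\tau)$ is the root of
$$\tau\sinh\eta=k-1+\coth\eta+\coth(\eta/2).\tag{3.6}$$
There is exactly one positive root, since the left side increases from $0$ to $\infty$ and the right side decreases from $\infty$. Define
$$u=\tau x,\qquad w=\tau\cosh\eta,\qquad G_k(\tau)=\frac{2q^ke^u}{(1-q^2)\sqrt u}.\tag{3.7}$$
Multiplying (3.6) by $\xi$ and by $\coth\eta$ gives
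$$u=(k-1)\xi+\tfrac32+\tfrac12\xi^2,\qquad k\xi+1\le u\le k\xi+\tfrac32,\qquad w>k+1.\tag{3.8}$$
Also $\sinh\eta>k/\tau$, whence $k\xi\ge\frac13\min\{k,k^2/\tau\}$. Thus $k\xi$, $u$ and $w$ all tend to infinity in the limit (1.2).

**Lemma 3.4.** *For $w\ge2$ we have $\sqrt{2w-1}\,e^{-w}I_0(w)\le1/\sqrt\pi$.*

*Proof.* The ratio $Q=I_1/I_0$ solves $Q'=1-Q/w-Q^2$. Put $a=1/(2w-1)\le1/3$ and $\tilde Q=1-a$. Then
$$1-\tilde Q/w-\tilde Q^2=\frac{4a^2}{1+a}-a^2\ge2a^2=\tilde Q'.$$
The power series give $I_1(2)>1.58$ and $I_0(2)<2.3$, so $Q(2)>2/3=\tilde Q(2)$. By comparison, $Q\ge\tilde Q$ on $[2,\infty)$. The function in the lemma therefore has logarithmic derivative $a-1+Q\ge0$, and its limit at infinity is $1/\sqrt\pi$. $\square$

We also use an inequality of Fradelizi [11]: a log-concave probability density $f$ on $\mathbb R$ with mean $\bar t$ and variance $\sigma^2$ satisfies
$$\sigma f(\bar t)\ge1/\sqrt{12}.\tag{3.9}$$

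**Proposition 3.5** (The worst case for symmetric matrices). *For all $k\ge1$ and $\tau>0$,*
$$\frac{G_k(\tau)}{\sqrt{12}}\le R_k(\tau)\le\frac{2q^k}{(1-q)^2}\,e^{-\tau}I_0(w)\le\frac{G_k(\tau)}{\sqrt\pi}.\tag{3.10}$$
*If $\min\{k,k^2/\tau\}\to\infty$, then*
$$R_k(\tau)\sim\frac{2q^ke^u}{(1-q)^2\sqrt{2\pi w}}.\tag{3.11}$$
*The residual norm of example (3.5) itself satisfies (3.10) and (3.11).*

*Proof.* The middle inequality is (3.4) with $\rho=1$. The quotient of this bound and $G_k(\tau)$ is
$$\coth(\eta/2)\sqrt u\,e^{-w}I_0(w)=\sqrt{2w-u}\,e^{-w}I_0(w).$$
It is at most $1/\sqrt\pi$ by (3.8) and Lemma 3.4.

Now consider example (3.5). By (2.2) and Lemma 3.3,
$$\|r_k(\tau)\|=\frac{2q^ke^u}{1-q^2}\cdot\frac{f(\tau)}x.\tag{3.12}$$
The density $f$ is log-concave, being a convolution of log-concave densities. With $\theta_0=0$ and $L(s)=\log(sP_k(s))$, its mean and variance are
$$\bar t=\sum_{i=0}^k\frac1{x+\theta_i}=L'(x),\qquad\sigma^2=\sum_{i=0}^k\frac1{(x+\theta_i)^2}=-L''(x).$$
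Define $\ell$ on $(0,\infty)$ by
$$\ell(\cosh a-1)=\log\bigl[(\cosh a-1)\,e^{(k-1)a}\sinh a\bigr],\qquad a>0.$$
Lemma 3.1 says that $L\ge\ell$, and Lemma 3.3 says that $L(x)=\ell(x)$. Hence
$$\bar t=\ell'(x),\qquad\sigma^2\le-\ell''(x).$$
Equation (3.6) is precisely $\ell'(x)=\tau$, so the mean of $f$ is $\tau$. The two sums above also give $\sigma^2\le\tau/x$. By (3.9),
$$\frac{f(\tau)}x\ge\frac1{\sqrt{12}\,\sigma x}\ge\frac1{\sqrt{12u}}.\tag{3.13}$$
Together with (3.12), this proves the lower bound in (3.10).

It remains to prove (3.11). The upper bound applied to (3.12) gives $f(\tau)/x\le1/\sqrt{\pi u}$. So (3.13) implies $(\sigma x)^2\ge\pi u/12\to\infty$. The numbers $a_i=1/(\sigma(x+\theta_i))$ therefore satisfy $\sum a_i^2=1$ and $\max a_i\to0$.

The standardized density has characteristic function $\prod_je^{-ia_js}/(1-ia_js)$, which tends pointwise to $e^{-s^2/2}$. Once $\max a_i^2\le1/2$, we have $\sum_{i<j}a_i^2a_j^2\ge1/4$, so its modulus is at most $(1+s^4/4)^{-1/2}$. Fourier inversion and dominated convergence give $\sigma f(\tau)\to1/\sqrt{2\pi}$.

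Differentiating $\ell$ once more, and using $\sinh^2\eta\ge2x$ and $1/x\le w/u$, we find
$$w\le-\ell''(x)\sinh^2\eta=w+\frac1{\sinh^2\eta}+\frac1x\le w\Bigl(1+\frac3{2u}\Bigr).\tag{3.14}$$
Thus $f(\tau)\ge(1-o(1))\sinh\eta/\sqrt{2\pi w}$. Since $\sinh\eta/x=(1+q)/(1-q)$, relation (3.12) gives the lower half of (3.11). The upper half follows from (3.10) and $I_0(w)\sim e^w/\sqrt{2\pi w}$. $\square$

The ratio of the outer bounds in (3.10) is $\sqrt{12/\pi}<1.96$.

As an illustration, the first test problem of [5] has $c\approx501.14$ and an average restart interval of about $0.8$. For these values and $k=30$, equation (3.6) gives $\eta\approx0.1298$ and $G_k\approx2.85$. The worst-case relative residual thus lies between $0.8$ and $1.7$. No bound based on the spectral interval alone can explain why restart intervals this long are accepted in that experiment.

### 3.4. Comparison with the Bessel series bound

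The example in [5, §4.2] has $g=e_1$ and a symmetric tridiagonal matrix with unit diagonal and off-diagonal $(1/\sqrt2,1/2,1/2,\dots)$. Its Arnoldi polynomials are $p_k(\lambda)=\sqrt2\,T_k(\lambda-1)$ for $1\le k<n$, where $T_k$ is the Chebyshev polynomial. Denote its residual norm by $C_k(\tau)$.

**Proposition 3.6.** *If $\min\{k,k^2/\tau\}\to\infty$, then (1.2) holds and*
$$\frac{B_k(\tau)}{R_k(\tau)}\sim\frac4{1-q},\qquad\frac{R_k(\tau)}{C_k(\tau)}\sim\frac{\sqrt2}{1-q^2}.$$
*If also $k=o(\tau)$, then $\eta\sim k/\tau$, and these ratios are asymptotic to $4\tau/k$ and $\tau/(\sqrt2\,k)$.*

*Proof.* For $F$ analytic in the unit disk, put
$$\mathcal I[F]=\frac1{2\pi}\int_{-\pi}^\pi e^{\tau(\cosh(\eta+i\alpha)-1)}z^kF(z)\,d\alpha,\qquad z=qe^{-i\alpha}.$$
The generating function of the $I_\nu$ gives $\mathcal I[z^j]=e^{-\tau}I_{k+j}(\tau)$. Using also (2.1), we see that $B_k$, the series in (1.2) and $C_k$ equal $\mathcal I[F]$ for
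$$F=\frac8{(1-z)^3},\qquad F=\frac2{(1-z)^2},\qquad F=\frac{\sqrt2\,(1+z)}{(1-z)(1+z^{2k})},$$
respectively. The integrand is
$$q^ke^u\,e^{-w(1-\cos\alpha)}\,e^{i(\tau\sinh\eta\sin\alpha-k\alpha)}F(z).$$

Substitute $\alpha=s/\sqrt w$. We have
$$w(1-q)^2=u(1+q^2)\to\infty,\qquad q^k\le e^{-2k\xi}\to0.$$
So in all three cases $F(z)/F(q)$ is uniformly bounded and tends to 1 for fixed $s$. The phase tends to zero, because $0<\tau\sinh\eta-k\le4/(1-q)=o(\sqrt w)$ and $\tau\sinh\eta\le w$. Finally, $e^{-w(1-\cos\alpha)}\le e^{-2s^2/\pi^2}$. Dominated convergence gives
$$\mathcal I[F]\sim\frac{F(q)\,q^ke^u}{\sqrt{2\pi w}}.$$
Comparison with (3.11) proves the first assertions. The last follows from $\tau\sinh\eta=u/\xi\sim k$, see (3.8). $\square$

Both asymptotic ratios stay bounded when $k$ is at least of order $\tau$. This is consistent with the plots in [5], where $\tau\le20$.

### 3.5. Matrices with an elliptic numerical range

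For $W(A)\subset E_{c,\rho}$, the bound of [5, §4.3] is (1.1) with $I_\nu$ replaced by $\rho^\nu I_\nu$. It is therefore at least $\rho^kB_k(\tau)$. Let $R_k(\tau,\rho)$ be the supremum of $\|r_k(t)\|/\beta$ over all real $A$ with $W(A)\subset E_{c,\rho}$ and all $g\ne0$.

**Proposition 3.7** (The worst case for an ellipse). *For all $k\ge1$, $\tau>0$ and $\rho\ge1$,*
$$R_k(\tau,\rho)\ge\frac{\rho^kG_k(\tau)}{\sqrt{12}}.$$
*If the right-hand side is at most 1, in particular if $R_k(\tau,\rho)\le1$, then also*
$$R_k(\tau,\rho)\le\frac{20}{9\sqrt\pi}\,\rho^kG_k(\tau).$$

*Proof.* Let $X=DJD^{-1}$ with $D=\operatorname{diag}(1,\rho,\dots,\rho^k)$, and take $A=I-X$, $g=e_1$. Compared with (3.5), the Ritz values are unchanged and each $h_{j+1,j}$ is multiplied by $\rho$. By (2.1), the residual norm is multiplied by $\rho^k$.

To locate $W(X)$, split $J=J_d+J_o$ into its diagonal and off-diagonal parts. Let
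$$h(\alpha)=\tfrac12\bigl|\rho e^{-i\alpha}+\rho^{-1}e^{i\alpha}\bigr|\ge|\cos\alpha|.$$
This is the support function of the ellipse with foci $\pm1$ and sum of semiaxes $\rho$. By a diagonal unitary similarity, the Hermitian part of $e^{-i\alpha}X$ becomes $J_d\cos\alpha+h(\alpha)J_o$. This is a convex combination of $h(\alpha)(J_o+J_d)$ and $h(\alpha)(J_o-J_d)$. Since $J_o-J_d$ is orthogonally similar to $-J$, the combination has norm at most $h(\alpha)$. Hence $W(A)\subset E_{1,\rho}$, and the lower bound follows.

For the upper bound put $\Delta=\eta-\log\rho$. The assumption $\rho^kG_k\le\sqrt{12}$ implies $e^{u-k\Delta}\le\sqrt{3u}$. Using $\log(3u)\le\log15+u/5-1$ and (3.8), we get
$$k\Delta\ge u-\tfrac12\log(3u)\ge0.9(u-1)\ge0.9k\xi.$$
In particular $\rho q<1$, so (3.4) applies. It exceeds its value for $\rho=1$ by the factor $\rho^k(1-q^2)/(1-e^{-2\Delta})$, and
$$\frac{1-q^2}{1-e^{-2\Delta}}\le\frac{4\xi}{(1+\xi)^2}\cdot\frac{1+1.8\xi}{1.8\xi}\le\frac{20}9.$$
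Now use (3.10). $\square$

*Remark 2.* For $\rho>1$ the ellipse extends into the left half plane. Our example need not satisfy the standing assumption $\operatorname{Re}W(A)\ge0$ of [5], which the proof of the elliptic bound there does not use. Proposition 3.7 limits what can be deduced from the ellipse alone. If both conditions are known, (3.3) can be applied to the intersection of the two sets, but we do not claim that it is sharp there.

## 4. Consequences for stopping and restarting

In this section $A$ is symmetric with spectrum in $[0,2c]$. The criterion of [5], with relative tolerance $\varepsilon$, is $\max_{s\le t}\|r_k(s)\|\le\varepsilon\beta$. By Lemma 2.1 it is equivalent to $\|r_k(t)\|\le\varepsilon\beta$.

The unrestarted method stops at the first $k$ that satisfies this criterion. Let $K(\tau,\varepsilon)$ be the largest such stopping index over all $A$ and $g$. Since example (3.5) depends on $k$, this index cannot be read off from $R_k$.

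**Proposition 4.1** (The worst-case number of Lanczos steps). *For fixed $\varepsilon>0$ and $\tau\to\infty$,*
$$K(\tau,\varepsilon)\sim\sqrt{\tfrac12\tau\log\tau},\qquad\text{whereas}\qquad\min\{k\ge2:B_k(\tau)\le\varepsilon\}\sim\sqrt{2\tau\log\tau}.$$

*Proof.* Fix $a>0$ and let $k=\lfloor a\sqrt{\tau\log\tau}\rfloor$. By Proposition 3.6 and (3.8), $\eta\sim k/\tau$ and $u\sim k\eta/2\sim\frac12a^2\log\tau$. Therefore
$$q^ke^u=\tau^{-a^2/2+o(1)},\quad\xi=\tau^{-1/2+o(1)},\quad G_k=\tau^{(1-a^2)/2+o(1)},\quad B_k=\tau^{1-a^2/2+o(1)}.$$
Since $B_k$ decreases in $k$, the last relation proves the second assertion.

For example (3.5), Lemmas 2.1 and 3.3 and Proposition 3.5 give, for all $1\le j\le k$,
$$\|r_j(\tau)\|\ge\frac{P_k(0)}{P_j(0)}\|r_k(\tau)\|\ge\sqrt{\frac\xi2}\,\frac{G_k}{\sqrt{12}}=\tau^{1/4-a^2/2+o(1)}.$$
If $a^2<1/2$, this tends to infinity, so $K>k$ for large $\tau$.

Conversely, take any problem without breakdown in the first $k$ steps. Expand $T_k(1-\lambda)=\sum_{j=0}^kc_jp_j(\lambda)$. Then $\sum c_j^2=\|T_k(I-A)v_1\|^2\le1$. Evaluating at $\lambda=-x$ and applying the Cauchy–Schwarz inequality, we obtain
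$$\sum_{j=0}^kP_j(x)^2\ge\cosh^2(k\eta)\ge\tfrac14q^{-2k}.$$
So some $j\le k$ satisfies
$$\frac{e^u}{P_j(x)}\le2\sqrt{k+1}\,q^ke^u=\tau^{1/4-a^2/2+o(1)}.$$
If $a^2>1/2$, the right-hand side tends to zero. For large $\tau$ this forces $j\ne0$, and (2.2) shows that the method has stopped by step $j$. $\square$

In residual-time restarting the dimension $k$ is fixed, and the method advances by the largest $\delta$ with $\|r_k(\delta)\|\le\varepsilon\beta$. Here $\beta$ is the norm of the starting vector of the current restart. Let $\delta_k(\varepsilon)$ be the infimum of this $\delta$ over all $A$ and $g$.

**Proposition 4.2** (The shortest restart interval). *Let $k\ge2$ and $0<\varepsilon<1/2$. The equations $G_k(\tau_-)=\sqrt\pi\,\varepsilon$ and $G_k(\tau_+)=\sqrt{12}\,\varepsilon$ have unique solutions, and*
$$\tau_-\le c\,\delta_k(\varepsilon)\le\tau_+\le\tau_-\,e^{1.5/m},\qquad m=\min\Bigl\{k-1,\ \log\frac1{2\varepsilon}\Bigr\}.$$

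*Proof.* We have $G_k=e^{\tau x-\ell(x)}\sqrt{x/\tau}$ with $\ell'(x)=\tau$. By (3.14),
$$-\frac{d\log x}{d\log\tau}=\frac\tau{-x\ell''(x)}\le1+\frac1{\cosh\eta}\le2.$$
Hence, by (3.8),
$$\frac{d\log G_k}{d\log\tau}\ge u-\frac32\ge(k-1)\xi>0.$$
Relations (3.6)–(3.8) also show that $G_k\to0$ as $\tau\to0$ and $G_k\to\infty$ as $\tau\to\infty$. So $\tau_\pm$ exist and are unique, and (3.10) gives the enclosure of $c\,\delta_k(\varepsilon)$.

Let $\tau\in[\tau_-,\tau_+]$. If $\eta\le1$, then
$$\sqrt{12}\,\varepsilon\ge G_k=\frac{e^{u-(k-1)\eta}}{\sqrt u\,\sinh\eta}\ge2e^{-(k-1)\eta},$$
so $(k-1)\eta\ge\log(1/(2\varepsilon))$. Since $\xi\ge0.46\min\{\eta,1\}$, we have $(k-1)\xi\ge0.46m$ for every value of $\eta$. Integration gives
$$\log\frac{\tau_+}{\tau_-}\le\frac{\log\sqrt{12/\pi}}{0.46m}<\frac{1.5}m.\qquad\square$$

For $k=30$ and $\varepsilon=10^{-6}$, this determines the shortest restart interval within 13%. The statement concerns one restart. We do not claim that the worst case recurs throughout a run.

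## 5. Conclusions

For symmetric matrices with spectrum in $[0,2c]$, the worst-case residual of the $\varphi$ matrix function is now known within a factor 1.96 for every dimension and time. It is known asymptotically exactly when $\min\{k,k^2/(ct)\}\to\infty$. In that limit, the quadratic weight in the series of [5] is replaced by a linear one. For a fixed relative tolerance and $ct\to\infty$, the series of [5] overestimates the worst-case number of unrestarted steps by a factor tending to two.

For the ellipses $E_{c,\rho}$, with no further restriction on the matrix, the worst case is of order $\rho^k$ times the symmetric one, as long as it does not exceed $\|g\|$. Estimate (3.3) holds for every compact convex set containing the numerical range. Its sharpness for sets other than these segments and ellipses is not settled here.

## References

1. N. Amsel, T. Chen, A. Greenbaum, C. Musco and C. Musco, *Nearly optimal approximation of matrix functions by the Lanczos method*, arXiv:2303.03358.
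2. B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris, 340 (2005), pp. 855–860.
3. B. Beckermann and L. Reichel, *Error estimates and evaluation of matrix functions via the Faber transform*, SIAM J. Numer. Anal., 47 (2009), pp. 3849–3883.
4. M. A. Botchev and L. A. Knizhnerman, *ART: adaptive residual-time restarting for Krylov subspace matrix exponential evaluations*, arXiv:1812.10165.
5. M. A. Botchev, L. A. Knizhnerman and E. E. Tyrtyshnikov, *A residual concept for Krylov subspace evaluation of the φ matrix function*, arXiv:2010.08494.
6. T. Chen and D. Persson, *Optimal near-optimality bounds for the Lanczos method for matrix functions*, arXiv:2608.07160.
7. H. E. Daniels, *Saddlepoint approximations in statistics*, Ann. Math. Statist., 25 (1954), pp. 631–650.
8. V. L. Druskin and L. A. Knizhnerman, *Two polynomial methods of calculating functions of symmetric matrices*, USSR Comput. Math. Math. Phys., 29 (1989), pp. 112–121.
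9. B. Delyon and F. Delyon, *Generalization of von Neumann's spectral sets and integral representation of operators*, Bull. Soc. Math. France, 127 (1999), pp. 25–41. (An earlier use of the positive operator measure in Lemma 3.1.)
10. M. Eiermann, *Fields of values and iterative methods*, Linear Algebra Appl., 180 (1993), pp. 167–197. (Elliptic numerical ranges of tridiagonal Toeplitz matrices, the model for the scaling in Proposition 3.7.)
11. M. Fradelizi, *Hyperplane sections of convex bodies in isotropic position*, Beiträge Algebra Geom., 40 (1999), pp. 163–183.
12. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.
13. M. Hochbruck and C. Lubich, *On Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal., 34 (1997), pp. 1911–1925.
14. T. Jawecki, *A study of defect-based error estimates for the Krylov approximation of φ-functions*, arXiv:2001.11922.
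15. T. Jawecki, W. Auzinger and O. Koch, *Computable upper error bounds for Krylov approximations to matrix exponentials and associated φ-functions*, arXiv:1809.03369.
16. L. A. Knizhnerman, *Calculation of functions of unsymmetric matrices using Arnoldi's method*, Comput. Math. Math. Phys., 31 (1991), pp. 1–9.
17. Ch. Pommerenke, *Univalent Functions*, Vandenhoeck & Ruprecht, 1975.
18. S. Pozza and V. Simoncini, *Inexact Arnoldi residual estimates and decay properties for functions of non-Hermitian matrices*, arXiv:1605.01595.
19. P. K. Suetin, *Series of Faber Polynomials*, Gordon and Breach, 1998.
20. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
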